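# The Size of Minimal (ε,δ)-Abstractions of Stable Linear Gaussian Systems and Sampled Contracting Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust dynamic programming computes temporal logic controllers on a finite model that is related to a stochastic system with output deviation $\epsilon$ and probability deviation $\delta$. We ask how few states this model can have when its transitions, the relation and the coupling are all free.

Firstly, we consider stable $n$-dimensional linear Gaussian systems that are observable and controllable from the noise, with interfaces that change the input by $O(\epsilon)$. For all small $\epsilon$ and $\delta$, the minimum is of order $\log(1/\delta)^{n/2}\epsilon^{-n}\min(1,\epsilon/\delta)^{\kappa}$. The exponent $\kappa$ is given by the zero dynamics from noise to output and can be a half-integer. Secondly, we find the order for unrestricted interfaces when, in addition, the noise has full rank, the compact input set has an interior, and the control channel has no zeros on the unit circle.

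Finally, we treat fully observed contracting diffusions in dimension $n\ge2$ with Euler step $h$, under the identity interface and in an explicit range of small $\epsilon$ and $\delta$. Existing rounding constructions need order $\epsilon^{-n}h^{-n}$ states per unit volume. We reduce this to $\epsilon^{-n}h^{-(n+1)/2}\log^2(1/\epsilon)$ and prove that the result is optimal up to the logarithmic factor.

## I. Introduction

Safety-critical control systems often combine continuous stochastic dynamics with requirements written in temporal logic. A common design method replaces the dynamics by a finite Markov decision process, solves the control problem there, and refines the solution. The cost of this method is governed by the number of abstract states.

The $(\epsilon,\delta)$-stochastic simulation relations of [2] quantify the abstraction error. Related states have outputs within distance $\epsilon$, and their successors can be coupled so that they remain related with probability $1-\delta$. Haesaert and Soudjani [1] turn such a relation into guarantees for unbounded co-safe specifications. For linear systems, they construct it by order reduction and gridding. In this paper, we determine how far that construction can be improved.

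Several constructions of finite abstractions are available. Lattice abstractions of stable deterministic linear systems appear in [4], and adaptive grids for stochastic systems in [3]. Closest to our upper bounds is the coupling compensator of van Huijgevoort and Haesaert [5], implemented in [6]. It shifts the noise of one model relative to the other and uses a controlled-invariant set to trade $\epsilon$ against $\delta$. These results are sufficient conditions, and they do not exclude much smaller abstractions of another form.

Less is known in the converse direction. Exact equivalence of stochastic linear systems is characterised geometrically in [7]. Approximate minimisation of finite chains is studied in [8], and the asymptotic optimality of uncertain abstractions in [9]. Delimpaltadakis and Gleizer [10] derive size lower bounds from rate-distortion theory, for autonomous deterministic systems and an averaged finite-horizon error. We know of no earlier matching size bounds for $(\epsilon,\delta)$-abstractions of continuous stochastic systems.

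We give three such bounds.

- Theorem 1 concerns stable linear systems that are minimal from noise to output, with interfaces that change the input by $O(\epsilon)$. It gives the least size up to a constant factor. The uniform grid is optimal for $\delta\le\epsilon$. For $\delta>\epsilon$, the largest possible saving is of order $(\delta/\epsilon)^\kappa$.
- Theorem 2 allows every interface. It also assumes full-rank noise, an input set with an interior, and no control zeros on the unit circle.
- Theorem 3 concerns fully observed diffusions that contract by a factor $1-\Theta(h)$ per step, with the identity interface and precisions in the range (7). It lowers the exponent of $1/h$ in the density of states from $n$ to $(n+1)/2$, and shows that this exponent is optimal.

The lower bounds run several copies of the concrete system against a single abstract execution. Several ingredients of the proofs are classical. We use geometric control theory [11], and stable zeros play the role familiar from cheap control [12]. The lattice construction combines the noise shift of [5] with invariant sets built from Minkowski sums [13] and low-gain feedback [14]. Theorem 3 uses the geometry of spherical caps, as in convex approximation [15]. Its matching lemma is an anisotropic relative of minimax grid matching [16], proved with the vector-field viewpoint of [17] and Moser's flow [18].

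Sec. II states the problem. Secs. III and IV treat linear systems and sampled diffusions, and Sec. V gives examples. The longer proofs are in the appendix.

## II. Stochastic models and approximate simulation

### A. Models: concrete systems and finite abstractions

The concrete model $\mathbf M$ is
$$x_{t+1}=f(x_t,u_t)+B_ww_t,\qquad y_t=Cx_t, \tag{1}$$
with state $x_t\in\mathbb R^n$, a fixed initial state $x_0$, and continuous $f$. The inputs lie in a nonempty compact set $\mathbb U\subset\mathbb R^m$. The $w_t$ are independent standard Gaussian vectors.

A *finite abstraction* $\widehat{\mathbf M}$ consists of a finite state set $\hat{\mathbb X}$, an initial state $\hat x_0$, a nonempty input space $\hat{\mathbb U}$, a transition kernel and an output map $\hat y$. Its states need not represent the cells of a partition.

### B. Relations: precision and size

**Definition 1** (Stochastic simulation [1], [2]). We write $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ if there are a Borel relation $\mathcal R\subseteq\hat{\mathbb X}\times\mathbb R^n$ and an *interface*, that is, a Borel kernel drawing $u\in\mathbb U$ given $(\hat u,\hat x,x)$, such that:

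- **A1.** $(\hat x_0,x_0)\in\mathcal R$.
- **A2.** $|\hat y(\hat x)-Cx|\le\epsilon$ for all $(\hat x,x)\in\mathcal R$.
- **A3.** For all $(\hat x,x)\in\mathcal R$ and $\hat u\in\hat{\mathbb U}$, the two next-state laws have a coupling, Borel in $(\hat u,\hat x,x)$, that gives $\mathcal R$ probability at least $1-\delta$.

We call $\mathcal R(\hat x)=\{x:(\hat x,x)\in\mathcal R\}$ the *fibre* of $\hat x$. An interface has *authority* $\rho$ if $\hat{\mathbb U}\subseteq\mathbb U$ and $|u-\hat u|\le\rho$ almost surely at related pairs. Authority zero is the identity interface. The interface $u=\hat u+K(x-\hat x)$, with a fixed gain and state errors $O(\epsilon)$, has authority $O(\epsilon)$.

**Problem 1.** Determine $N_\rho(\epsilon,\delta)$, the least number of states of an abstraction with $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ through an interface of authority $\rho$. Determine also $N_\infty(\epsilon,\delta)$, for which the interface is unrestricted.

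Our lower bounds hold even when $\hat{\mathbb U}$ is a single point. The constructions for Theorems 1 and 3 have $\hat{\mathbb U}=\mathbb U$ and the identity interface, so they give simulation relations in both directions.

**Notation.** Put
$$L=\log(1/\delta),\qquad \eta=\max(\epsilon,\delta).$$
The norm $|\cdot|$ is Euclidean. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on the fixed model data. They never depend on $\epsilon$, $\delta$, the sampling step $h$, or the abstraction. "Small" means below such a constant.

The next lemma is the only way in which the lower bounds use the couplings.

**Lemma 1** (Replicas). *Let $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$. Fix $\hat u$ and points $x^1,\dots,x^k\in\mathcal R(\hat x)$. There is a joint law of an abstract execution $(\hat x_t)$ from $\hat x$ under $\hat u$ and concrete executions $(x^i_t)$ from the $x^i$ such that:*

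1. *For each $i$, the noises $w^i_0,w^i_1,\dots$ are independent and standard Gaussian.*
2. *With probability at least $1-kT\delta$, we have $x^i_t\in\mathcal R(\hat x_t)$ for all $i$ and all $t\le T$.*
3. *If the interface has authority $\rho$, all inputs are within $\rho$ of $\hat u$.*

*Proof.* First draw $\hat x_{t+1}$. For each replica that is related to $\hat x_t$, draw $x^i_{t+1}$ from the coupling in A3, conditioned on $\hat x_{t+1}$. Then draw its input and noise from their conditional law given $x^i_{t+1}$. An unrelated replica uses independent noise and a fixed admissible input, which is $\hat u$ in case 3. Given the past, each noise is standard Gaussian, and each related replica leaves the relation with probability at most $\delta$. A union bound concludes. ∎

## III. Linear time-invariant systems

In this section, $f(x,u)=Ax+Bu$.

### A. Zero dynamics

We recall some facts about a triple $(A,G,C)$ from [11, Chs. 4–5]. Let $V^*$ be the largest subspace $V\subseteq\ker C$ with $AV\subseteq V+\operatorname{im}G$. It consists of the initial states of $e_{t+1}=Ae_t+Gv_t$ for which some input gives $Ce_0=\dots=Ce_n=0$.

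The largest controllability subspace $R^*\subseteq V^*$ contains $V^*\cap\operatorname{im}G$. There is a matrix $F$ such that $A+GF$ leaves $V^*$ and $R^*$ invariant and is nilpotent on $R^*$. The map induced on $V^*/R^*$ does not depend on $F$, and its eigenvalues are the *invariant zeros*.

Let $J$ be the restriction of $A+GF$ to $V^*$. Decompose
$$V^*=V_-\oplus V_0\oplus V_+$$
according to the eigenvalues of $J$ inside, on and outside the unit circle. If $k_1,k_2,\dots$ are the sizes of the complex Jordan blocks of $J$ on $V_0$, define
$$\kappa(A,G,C)=\dim V_-+\sum_i\frac{k_i-1}{2}. \tag{2}$$
For a minimal system with one input and one output, each stable zero contributes $1$ and each zero outside the circle contributes $0$. A zero of multiplicity $k$ on the circle contributes $(k-1)/2$.

### B. Size of minimal abstractions

**Theorem 1.** *Let $A$ be Schur stable, $(A,B_w)$ controllable and $(C,A)$ observable. Put $\kappa=\kappa(A,B_w,C)$ and fix a constant $\rho_0\ge0$. For all $0<\epsilon\le1$, all small $\delta>0$ and all $0\le\rho\le\rho_0\epsilon$,*
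$$N_\rho(\epsilon,\delta)\asymp L^{n/2}\,\epsilon^{-n}\min(1,\epsilon/\delta)^{\kappa}.$$

The uniform grid of [1], truncated at radius $O(\sqrt L)$, has $O(L^{n/2}\epsilon^{-n})$ states. Under the assumptions of Theorem 1, it is therefore optimal up to a constant whenever $\delta\le\epsilon$ or $\kappa=0$. This comparison includes abstractions obtained by order reduction, with memory, or with overlapping fibres.

A stronger interface can also exploit the zeros of the control channel.

**Theorem 2.** *Let $A$ be Schur stable, $(C,A)$ observable and $\operatorname{rank}B_w=n$. Suppose that $\mathbb U$ has nonempty interior and that $(A,B,C)$ has no invariant zero on the unit circle. Put $n_y=\operatorname{rank}C$ and $n_z=\kappa(A,B,C)$. For all $0<\epsilon\le1$ and all small $\delta>0$,*
$$N_\infty(\epsilon,\delta)\asymp L^{n/2}\,\epsilon^{-n_y}\,\eta^{-(n-n_y-n_z)}.$$
*In the upper bound, $\hat{\mathbb U}$ can be any fixed nonempty compact subset of the interior of $\mathbb U$.*

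### C. Analysis: connection with the error dynamics

Both theorems rest on the deterministic system
$$e_{t+1}=Ae_t+B\nu_t+B_wv_t, \tag{3}$$
where $\nu_t$ is an input correction and $v_t$ is a noise shift. The first proposition shows that every relation, whatever its couplings, gives a set that can be kept invariant with shifts of size $O(\delta)$.

**Proposition 1.** *Let $(C,A)$ be observable, $\epsilon\le1$ and $\delta$ small. Let $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ with authority $\rho$. For an unrestricted interface, put $\rho=\operatorname{diam}\mathbb U$. Let $\mathcal K$ be the closed convex hull of all differences of two points in a common fibre. Then $\mathcal K$ is compact, and every $e\in\mathcal K$ satisfies $|e|\lesssim1$ and $|Ce|\le2\epsilon$. Moreover, $e$ starts a solution of (3) that stays in $\mathcal K$ with $|\nu_t|\le2\rho$ and $|v_t|\lesssim\delta$.*

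Conversely, errors that can be removed at bounded total cost can serve as lattice generators.

**Proposition 2.** *Let $A$ be Schur stable and $\delta$ small. Let $b_1,\dots,b_n$ be a basis with $|b_i|\lesssim1$. Suppose that each $b_i$ starts a solution of (3) with*
$$\sum_{t\ge0}\Big(\frac{|Ce_t|}{\epsilon}+\frac{|v_t|}{\delta}+|\nu_t|\Big)\lesssim1. \tag{4}$$
*If all $\nu_t$ vanish, take $\hat{\mathbb U}=\mathbb U$. Otherwise, let $\hat{\mathbb U}$ be a fixed nonempty compact subset of the interior of $\mathbb U$. Then there is an abstraction $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ with input set $\hat{\mathbb U}$ and $O(L^{n/2}/|\det(b_1,\dots,b_n)|)$ states. In the first case, its interface is the identity.*

When $V_0=\{0\}$, the lower bounds follow by bounding the volume of a fibre. Zeros on the circle require a further argument, because fibres can then be long in directions in which they must nevertheless be closely spaced. We prove this by following the extreme points of a widest fibre.

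## IV. Sampled contracting diffusions

Consider now
$$x_{t+1}=x_t+h\,g(x_t,u_t)+\sqrt h\,w_t,\qquad y_t=x_t. \tag{5}$$
The drift $g$ is continuous, and Lipschitz in $x$ uniformly in $u$. For some $\alpha>0$, it satisfies
$$(x-x')^T\big(g(x,u)-g(x',u)\big)\le-\alpha|x-x'|^2. \tag{6}$$
For small $h$, the map $f(x,u)=x+hg(x,u)$ is then a contraction in $x$ with factor at most $1-\alpha h/2$. We work in the range
$$\delta r\le\epsilon\le 1/r,\qquad r=\sqrt{L/h}. \tag{7}$$
Up to logarithms, this says that $\epsilon$ is below the one-step noise $\sqrt h$, and that the permitted noise shift $\sqrt h\,\delta$ is below the contraction margin $h\epsilon$. It holds, for example, for $\delta=\epsilon^2$ and $\epsilon\le h$ with $h$ small. The proof will show that every relation must cover most of a ball of radius $\asymp r$.

**The limit of rounding.** With the identity interface, the constructions of [1], [5] use a relation $x-\hat x\in\mathcal E$, where $\mathcal E$ lies in the $\epsilon$-ball. For a shift $|v|\lesssim\delta$, they require
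$$f(x,u)-f(\hat x,u)+\sqrt h\,v+\beta\in\mathcal E$$
for *every* rounding error $\beta$. Taking $x-\hat x$ nearly extreme in the direction of $\beta$ gives $|\beta|\lesssim h\epsilon$. These constructions thus need $\gtrsim\epsilon^{-n}h^{-n}$ cells per unit volume.

**Theorem 3.** *Let $n\ge2$ and consider (5)–(6). For small $h$ and $\delta$, and all $\epsilon$ satisfying (7),*
$$\Big(\frac r\epsilon\Big)^{n}h^{-\frac{n+1}2}\ \lesssim\ N_0(\epsilon,\delta)\ \lesssim\ \Big(\frac r\epsilon\Big)^{n}h^{-\frac{n+1}2}\log^2\frac1\epsilon .$$
*The upper bound is attained with the relation $|x-\hat x|\le\epsilon$.*

**Direction-dependent rounding.** Suppose that the error points in the direction $\theta$. The $\epsilon$-ball then tolerates a rounding error of order $h\epsilon$ along $\theta$, but of order $\sqrt h\,\epsilon$ across it. The coupling is allowed to depend on $\theta$, whereas the abstract transition law is not. The next lemma provides one law that serves all directions.

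**Lemma 2.** *Let $n\ge2$, let $a,\delta>0$ be small, and let $\varsigma\ge\sqrt L/a$. Let $\mathcal Z\subset\mathbb R^n$ be finite and nonempty. One can choose*
$$M\lesssim a^{-1}\log(1/a)\log(\varsigma|\mathcal Z|)$$
*points in each cube of the integer grid with the following property. For each $z\in\mathcal Z$, there is a law $\hat\gamma_z$ on the chosen points within distance $O(\varsigma\sqrt L)$ of $z$. For every unit vector $\theta$, some coupling of $X\sim\mathcal N(z,\varsigma^2I)$ and $\hat X\sim\hat\gamma_z$ satisfies*
$$|X-\hat X|\lesssim1,\qquad|\theta^T(X-\hat X)|\lesssim a \tag{8}$$
*with probability at least $1-\delta$. Finitely many couplings suffice, and all constants depend only on $n$.*

## V. Case studies

**A filter with a double zero.** For real $\lambda\ne0$, consider
$$y_t=w_{t-1}-2\lambda w_{t-2}+\lambda^2w_{t-3},$$
whose state consists of the last three noise values. Here $J$ is a single Jordan block of size two with eigenvalue $\lambda$. For $\epsilon\le\delta$, Theorem 1 gives the following sizes.

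| Position of $\lambda$ | $\kappa$ | Order of $N_0(\epsilon,\delta)$ |
|---|---|---|
| inside the unit circle | $2$ | $L^{3/2}\epsilon^{-1}\delta^{-2}$ |
| on the unit circle | $1/2$ | $L^{3/2}\epsilon^{-5/2}\delta^{-1/2}$ |
| outside the unit circle | $0$ | $L^{3/2}\epsilon^{-3}$ |

The parameters $\lambda$ and $1/\lambda$ give the same stationary output law up to a scale factor. The minimal size is therefore not determined by that law.

**A finely sampled robot.** Take (5) in the plane with $g(x,u)=u-x$. In the range (7), rounding needs order $\epsilon^{-2}h^{-2}$ states per unit area. The optimum is $\epsilon^{-2}h^{-3/2}$, up to a factor $O(\log^2(1/\epsilon))$. In three dimensions, the corresponding powers of $h$ are $h^{-3}$ and $h^{-2}$. The smaller models have the same precision $(\epsilon,\delta)$, so the robust dynamic programming of [1] applies to them unchanged.

## VI. Conclusions and future work

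We have found the least size of an $(\epsilon,\delta)$-abstraction up to a constant for two classes of stable linear problems. For sampled contracting diffusions with the identity interface, we have found it in the range (7) up to a squared logarithm. The lower bounds concern Definition 1 and do not restrict other certificates, such as interval abstractions.

Three questions remain. The first is the size under unrestricted interfaces when the noise is degenerate or control zeros lie on the circle. The second is whether the logarithm in Theorem 3 is necessary. The third is how to compute the couplings of Lemma 2 efficiently.

## Appendix: Proofs

### A. Proof of Proposition 1

Let $e=x-x'$ with $x,x'$ in one fibre. Condition A2 gives $|Ce|\le2\epsilon$. Run replicas from $x$ and $x'$ for $n$ steps. With positive probability, they share a fibre throughout and all their noises are $O(1)$. Hence $|CA^te|\lesssim1$ for $t<n$, and observability gives $|e|\lesssim1$. Both bounds pass to $\mathcal K$, which is therefore compact.

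For the same $e$, the set
$$S=\{v:\ Ae+B\nu+B_wv\in\mathcal K\text{ for some }|\nu|\le2\rho\}$$
is closed and convex. The first noises $w,w'$ of the two replicas satisfy $\mathbb P(w-w'\in S)\ge1-2\delta$. Let $v^*$ be the point of $S$ of least norm. If $v^*\ne0$, put $\theta=v^*/|v^*|$. Then $\theta^Tv\ge|v^*|$ on $S$, so
$$\mathbb P(\theta^Tw\ge|v^*|)\ \ge\ \mathbb P(\theta^Tw'\ge0)-2\delta\ =\ \tfrac12-2\delta .$$
Thus $|v^*|\le c\delta$ for a universal constant $c$.

The set of all $e$ that can be steered into $\mathcal K$ with $|\nu|\le2\rho$ and $|v|\le c\delta$ is closed and convex. It therefore contains $\mathcal K$, and iteration completes the proof. ∎

### B. Proof of Proposition 2

Let $(e^i_t,\nu^i_t,v^i_t)$ be the solution that starts at $b_i$. Stability and (4) give $\sum_t|e^i_t|<\infty$. For a small constant $c>0$, define the compact sets
$$\mathcal E=\Big\{\sum_{i,t}\alpha_{it}e^i_t:\ |\alpha_{it}|\le c\Big\},\qquad \Delta=\Big\{\sum_i\alpha_ib_i:\ |\alpha_i|\le c\Big\}.$$
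For $e=\sum\alpha_{it}e^i_t$, take $(\nu,v)=\sum\alpha_{it}(\nu^i_t,v^i_t)$. Then $Ae+B\nu+B_wv=\sum\alpha_{it}e^i_{t+1}$. This sum does not use the terms $e^i_0=b_i$, so
$$Ae+B\nu+B_wv+\Delta\subseteq\mathcal E. \tag{9}$$

By (4), a small $c$ ensures that $|Ce|\le\epsilon$, $|v|\le\delta/2$ and $\hat{\mathbb U}+\nu\subseteq\mathbb U$. The triples $(e,\nu,v)$ obtained in this way form a compact set. We may thus select $\nu$ and $v$ as Borel functions of $e$.

Let $\Pi$ round to the lattice generated by the vectors $cb_i$, with $x-\Pi x\in\Delta$. Choose a norm in which $A$ is a strict contraction. Let $\hat{\mathbb X}$ consist of the lattice points of norm at most $c'\sqrt L$. Since $|b_i|\lesssim1$, their number is as claimed.

Put $\hat x_0=\Pi x_0$ and $\hat y(\hat x)=C\hat x$. With $\hat w$ standard Gaussian, the successor of $\hat x$ is
$$\Pi(A\hat x+B\hat u+B_w\hat w)$$
if this point is in $\hat{\mathbb X}$, and $0$ otherwise. For a large constant $c'$, the second case has probability at most $\delta/2$.

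Use the relation $e=x-\hat x\in\mathcal E$ and the interface $u=\hat u+\nu(e)$. Conditions A1 and A2 hold. The total variation distance between $\mathcal N(0,I)$ and $\mathcal N(v,I)$ is at most $|v|$. A maximal coupling therefore gives $w=\hat w+v(e)$ with probability at least $1-\delta/2$. Now (9) gives A3. ∎

### C. Proof of Theorem 1

We start with a lemma on a general triple $(A,G,C)$. Since $V^*\cap\operatorname{im}G\subseteq R^*\subseteq V_-$, the spaces $V_-+\operatorname{im}G$ and $V_0\oplus V_+$ intersect trivially. Fix a projection $Z$ of $\mathbb R^n$ onto the second space that vanishes on the first.

**Lemma 3.** *Let $(e_t)$ be a bounded solution of $e_{t+1}=Ae_t+Gv_t+d_t$ with $|Ce_t|,|d_t|\le\gamma$ for all $t$. Then*
$$|ZAe_0-JZe_0|\lesssim\gamma,\qquad \operatorname{dist}(e_0,V_-\oplus V_0)\lesssim\gamma .$$

*Proof.* On the linear space of solutions of length $n$, the class of $e_0$ modulo $V^*$ vanishes whenever all $Ce_t$ and $d_t$ vanish. It is thus a fixed linear function of these vectors. Applying this at every time gives $\operatorname{dist}(e_t,V^*)\lesssim\gamma$.

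For $e\in V^*$, we have $ZAe=Z(A+GF)e=JZe$. This proves the first claim and shows that $Ze_{t+1}=JZe_t+O(\gamma)$.

Solve the $V_+$ component of this recursion backwards in time. Boundedness shows that the $V_+$ component of $Ze_0$ is $O(\gamma)$. Together with $\operatorname{dist}(e_0,V^*)\lesssim\gamma$, this proves the second claim. ∎

We also use the following *volume bound*. A set with probability $1-O(\delta)$ under a Gaussian law of fixed nonsingular covariance has volume $\gtrsim L^{n/2}$. Indeed, the level ellipsoids of the density have the greatest probability for their volume.

From now on, $G=B_w$. Choose Jordan chains on $V_0$ that are real for real eigenvalues and conjugate for conjugate eigenvalues. For a chain of length $k$ with eigenvalue $\lambda$, write
$$Jg_j=\lambda g_j+g_{j+1},\qquad g_{k+1}=0,\qquad \tau=(\eta/\epsilon)^{1/k}\ge1 .$$
Let $z_j(e)$ be the coefficient of $g_j$ in the $V_0$ component of $Ze$, and put $z_0=0$.

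**Lower bound: the shape of a fibre.** Consider any abstraction with authority $\rho\le\rho_0\epsilon$. Each $e\in\mathcal K$ starts a solution as in Proposition 1. Observability and Lemma 3, with $d_t=B\nu_t$, give
$$|e|\lesssim\eta,\qquad\operatorname{dist}(e,V_-\oplus V_0)\lesssim\epsilon. \tag{10}$$
Since $ZB_w=0$, Lemma 3 also gives
$$z_j(Ae+B\nu+B_wv)=\lambda z_j(e)+z_{j-1}(e)+O(\epsilon) \tag{11}$$
for all $e\in\mathcal K$, all $|\nu|\le2\rho$ and *all* $v$.

We next prove a discrete Landau–Kolmogorov inequality. Iterating (11) along a solution in $\mathcal K$ that starts at $e$ yields
$$\lambda^{-t}z_k(e_t)=q(t)+O\big(\epsilon(1+t)^k\big),\qquad q(t)=\sum_{i<k}\binom ti\lambda^{-i}z_{k-i}(e).$$
By (10), $q$ is $O(\eta)$ at the points $0,\lceil\tau\rceil,\dots,(k-1)\lceil\tau\rceil$. Lagrange interpolation shows that its coefficient of $t^l$ is $O(\eta\tau^{-l})$.

The $i$-th forward difference of $q$ at zero equals $\lambda^{-i}z_{k-i}(e)$, and it involves only the coefficients with $l\ge i$. Hence
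$$|z_j(e)|\lesssim\epsilon\tau^j\qquad(e\in\mathcal K). \tag{12}$$

Let $n_0=\dim V_0$. Let $\Phi:\mathbb R^n\to\mathbb R^{n_0}$ list the coordinates $z_j/(\epsilon\tau^{j-1})$ of all real chains and of one chain from each conjugate pair, identifying $\mathbb C$ with $\mathbb R^2$. Multiplication by the respective eigenvalues is an orthogonal map $T$ of $\mathbb R^{n_0}$. By (11) and (12),
$$\Phi(Ae+B\nu+B_wv)=T\Phi e+O(1) \tag{13}$$
for all $e\in\mathcal K$, all $|\nu|\le2\rho$ and all $v$.

**Lower bound: a widest fibre.** For a nonempty fibre and an orthonormal basis $\Theta=(\theta_i)$ of $\mathbb R^{n_0}$, put
$$W(\hat x,\Theta)=\sum_i\ \sup_{x,x'\in\mathcal R(\hat x)}\theta_i^T\Phi(x-x').$$
The supremum $W^*$ over both arguments is finite. Choose $\hat x$, $\Theta$ and points $x^{i+},x^{i-}\in\mathcal R(\hat x)$ with
$$\sum_i\theta_i^T\Phi(x^{i+}-x^{i-})\ge W^*-1 .$$
Choose also a reference point $x^\circ\in\mathcal R(\hat x)$. If $n_0=0$, only this point is needed.

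Run these $2n_0+1$ replicas for $n$ steps. On an event $\mathcal G$ of probability $1-O(\delta)$, they all remain related to the abstract execution. On $\mathcal G$, equation (13) gives
$$\Phi x^{i\pm}_n=\Phi x^\circ_n+T^n\Phi(x^{i\pm}-x^\circ)+O(1).$$

Take two outcomes in $\mathcal G$ that end in the same abstract state $\hat x'$. Let $d$ be the difference of their values of $x^\circ_n$. The replicas of both outcomes end in $\mathcal R(\hat x')$. Pairing $x^{i+}_n$ from one outcome with $x^{i-}_n$ from the other, in the better order, shows that the width of $\Phi\mathcal R(\hat x')$ in direction $T^n\theta_i$ is at least
$$\theta_i^T\Phi(x^{i+}-x^{i-})+|(T^n\theta_i)^T\Phi d|-O(1).$$
Summing over $i$ gives
$$W^*\ \ge\ W(\hat x',T^n\Theta)\ \ge\ W^*+|\Phi d|-O(1).$$
Thus $|\Phi d|\lesssim1$.

**Lower bound: counting.** Since also $d\in\mathcal K$, the vector $d$ lies in a constant multiple of
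$$E=\{e:\ |e|\le\eta,\ \operatorname{dist}(e,V_-\oplus V_0)\le\epsilon,\ |\Phi e|\le1\}.$$
Coordinates on $V_-$, the $z_j$, and coordinates modulo $V_-\oplus V_0$ form a fixed coordinate system on $\mathbb R^n$. With the product taken over all complex Jordan chains,
$$\operatorname{vol}E\ \lesssim\ \epsilon^n(\eta/\epsilon)^{\dim V_-}\prod\tau^{k(k-1)/2}\ =\ \epsilon^n(\eta/\epsilon)^\kappa .$$

Finally, $x^\circ_n=\xi+O(\epsilon)$, where
$$\xi=A^nx^\circ+\sum_{t<n}A^{n-1-t}(B\hat u+B_ww^\circ_t).$$
By controllability, $\xi$ is Gaussian with a fixed nonsingular covariance. The $\epsilon$-ball lies in a constant multiple of $E$. Hence, on $\mathcal G$, the vector $\xi$ lies in a union of $|\hat{\mathbb X}|$ fixed translates of a constant multiple of $E$. The volume bound gives $|\hat{\mathbb X}|\,\epsilon^n(\eta/\epsilon)^\kappa\gtrsim L^{n/2}$, as required.

**Upper bound.** We apply Proposition 2 with $\nu_t=0$. By stability, every vector of length $O(\epsilon)$ satisfies (4) with $v_t=0$. This settles the case $\delta\le\epsilon$.

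Let $\delta>\epsilon$. On a complement of $V_-\oplus V_0$, use a fixed basis multiplied by $\epsilon$. On $V_-$, use a fixed basis multiplied by $\delta$, with $v_t=Fe_t$. These solutions decay geometrically inside $\ker C$, so they satisfy (4).

On a Jordan chain of $V_0$, use $b_j=\epsilon\tau^{j-1}g_j$. In this basis, $J=\lambda I+S/\tau$, where $S$ is the lower shift matrix. Let $\mathbf e_1$ be the first coordinate vector. The pair $(S,\mathbf e_1)$ is controllable, so there is a fixed complex row $\phi$ for which $H=S+\mathbf e_1\phi+\lambda I$ is nilpotent.

Starting from the $j$-th coordinate vector, let
$$\zeta_{t+1}=\big(\lambda(1-1/\tau)I+H/\tau\big)\zeta_t .$$
Then
$$\sum_t|\zeta_t|\ \lesssim\ \sum_{i<k}\tau^{-i}\sum_{t\ge i}\binom ti(1-1/\tau)^{t-i}\ =\ k\tau .$$
The vectors $\tilde e_t=\sum_l\zeta_{t,l}b_l$ lie in the complexification of $\ker C$. They satisfy $\tilde e_{t+1}=J\tilde e_t+d_t$ with $d_t=\tau^{-1}(\phi\zeta_t)b_1$. Therefore
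$$\sum_t|\tilde e_t|\lesssim\epsilon\tau^k=\delta,\qquad\sum_t|d_t|\lesssim\epsilon .$$

Solve (3) from $e_0=b_j$ with $v_t=F\tilde e_t$. Then $\sum|v_t|\lesssim\delta$ and
$$e_{t+1}-\tilde e_{t+1}=A(e_t-\tilde e_t)-d_t .$$
Stability gives $\sum|Ce_t|=\sum|C(e_t-\tilde e_t)|\lesssim\epsilon$, which proves (4). For conjugate chains, take real and imaginary parts.

The resulting real basis has determinant of modulus $\asymp\epsilon^n(\delta/\epsilon)^\kappa$. Proposition 2 completes the proof. ∎

### D. Proof of Theorem 2

Now take $G=B$. Then $V_0=\{0\}$, $\dim V_-=n_z$, and $V_-\subseteq\ker C$.

Apply Proposition 1, and Lemma 3 with $d_t=B_wv_t$. Every $e\in\mathcal K$ satisfies
$$|e|\lesssim1,\qquad|Ce|\le2\epsilon,\qquad\operatorname{dist}(e,V_-)\lesssim\eta .$$
Each fibre thus has volume $\lesssim\epsilon^{n_y}\eta^{n-n_y-n_z}$. By A1 and A3, there is an input $u$ for which $Ax_0+Bu+B_ww$ lies in the union of the fibres with probability at least $1-\delta$. The volume bound gives the lower estimate.

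For the upper estimate, fix a basis adapted to $V_-\subseteq\ker C\subseteq\mathbb R^n$.

- Leave the $n_z$ vectors in $V_-$ unscaled, and use $\nu_t=Fe_t$ and $v_t=0$.
- Multiply the other vectors in $\ker C$ by $\eta$. If $\delta\le\epsilon$, use no correction. Otherwise, choose $|v_0|\lesssim\delta$ with $B_wv_0=-Ae_0$, so that $e_1=0$.
- Multiply the remaining $n_y$ vectors by $\epsilon$, and use no correction.

All these solutions satisfy (4), so Proposition 2 applies. ∎

### E. Proof of Lemma 2

It suffices to treat $\theta$ in an $a$-net of the unit sphere, since (8) then holds for nearby directions. Choose $M$ independent uniform points $\xi_{Qj}$ in each grid cube $Q$. Fix $z$ and $\theta$ for now.

Let $p$ be the density of $\mathcal N(z,\varsigma^2I)$. Put $p_Q=\int_Qp$, and let $\bar p$ equal $p_Q$ on $Q$. Let $\mathcal Q$ consist of the cubes that meet a ball of radius $O(\varsigma\sqrt L)$ about $z$ with probability at least $1-\delta/2$. Within distance $O(1/a)$ of these cubes,
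$$|\nabla\log p|\lesssim a. \tag{14}$$
Define the signed measure
$$\mu=\sum_{Q\in\mathcal Q}p_Q\Big(\frac1M\sum_{j}\boldsymbol\delta_{\xi_{Qj}}-\mathbf 1_Q\,dx\Big),$$
where $\boldsymbol\delta_\xi$ is the unit mass at $\xi$. Then $\bar p+\mu$ is a probability measure. We obtain $\hat\gamma_z$ from it by moving the mass outside $\mathcal Q$ to one chosen point in $\mathcal Q$. This law does not depend on $\theta$.

**A vector field.** Define a norm by
$$\|x\|_\theta^2=a^{-2}(\theta^Tx)^2+|x-(\theta^Tx)\theta|^2 .$$
Fix a smooth probability density on the unit ball, and compress it by the factor $a$ along $\theta$. This gives a density $\chi_1$ supported in $\{\|x\|_\theta\le1\}$. Put $\chi_s(x)=s^{-n}\chi_1(x/s)$. Then
$$\chi_s\lesssim a^{-1}s^{-n},\qquad\partial_s\chi_s=-s^{-1}\operatorname{div}(x\chi_s).$$

For $y$ in a cube with centre $q$, set
$$\Gamma_y(x)=(x-y)\int_1^{1/a}\chi_s(x-y)\frac{ds}{s}-(y-q)\int_0^1\chi_{1/a}\big(x-q-t(y-q)\big)\,dt .$$
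Its divergence in $x$ is $\chi_1(x-y)-\chi_{1/a}(x-q)$. Since $\mu$ has zero mass on each cube, the smooth compactly supported field $\Gamma=\int\Gamma_y\,\mu(dy)$ satisfies
$$\operatorname{div}\Gamma=\mu*\chi_1 .$$

Write $\varrho=\|x-y\|_\theta$. In the norm $\|\cdot\|_\theta$, the first term of $\Gamma_y(x)$ is $O(a^{-1}\min(1,\varrho^{1-n}))$ and the second is $O(a^{n-2})$. Both vanish unless $\varrho\lesssim1/a$. The radial volume element is proportional to $a\varrho^{n-1}d\varrho$.

Let $\varphi(y)$ be either $\chi_1(x-y)$ or a coordinate of $\Gamma_y(x)$ in a $\|\cdot\|_\theta$-orthonormal basis. Since $n\ge2$, these estimates give
$$|\varphi|\lesssim a^{-1},\qquad\int\varphi^2\,dy\ \lesssim\ a^{-1}\log(1/a)+a^{n-3}\ \lesssim\ a^{-1}\log(1/a). \tag{15}$$

**Concentration.** Put $p_0=\bar p*\chi_1>0$. By (14), $p_Q\asymp p_0(x)$ for every $Q\in\mathcal Q$ that meets the support of $\varphi$. Hence $p_0(x)^{-1}\int\varphi\,d\mu$ is a sum of independent centred variables. By (15), each is $O(1/(aM))$, and their total variance is $O(\log(1/a)/(aM))$. Bernstein's inequality gives, for a constant $c>0$,
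$$\mathbb P\Big(\Big|p_0(x)^{-1}\!\int\varphi\,d\mu\Big|>\frac1{4n}\Big)\le2\exp\Big(-\frac{c\,aM}{\log(1/a)}\Big).$$

As functions of $x$, these ratios are supported in a ball of radius $O(\varsigma\sqrt L)$. They are $a^{-O(1)}$-Lipschitz for every choice of the points. Indeed, $|\mu|(Q)\le2p_Q$, only $O(a^{-n})$ cubes contribute at any $x$, and the kernels and their derivatives are bounded by $a^{-O(1)}$.

Since $\sqrt L/a\le\varsigma$, a union bound over $|\mathcal Z|\varsigma^{O(1)}$ choices of $z$, $\theta$ and a grid point $x$ suffices. With $M$ a large constant times $a^{-1}\log(1/a)\log(\varsigma|\mathcal Z|)$, some choice of the points makes all ratios at most $1/(2n)$ everywhere. In particular, for all $z\in\mathcal Z$ and all $\theta$ in the net,
$$|\operatorname{div}\Gamma|\le p_0/2,\qquad\|\Gamma\|_\theta\le p_0/2. \tag{16}$$

**The coupling.** For $0\le t\le1$, put $p_t=p_0+t\operatorname{div}\Gamma\ge p_0/2$. These densities solve the continuity equation with velocity $-\Gamma/p_t$. This velocity is smooth and compactly supported, and by (16) its $\|\cdot\|_\theta$-norm is at most one. Its flow thus carries $\bar p*\chi_1$ to $(\bar p+\mu)*\chi_1$ with displacement at most one.

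Each convolution also displaces mass by at most one. So $\bar p$ and $\bar p+\mu$ can be coupled within $\|\cdot\|_\theta$-distance three.

On each cube of $\mathcal Q$, the conditional law of $X$ is a product of one-dimensional densities, which are $1+O(a)$ by (14). The coordinatewise quantile map to the uniform law moves points by $O(a)$. We compose this with the preceding coupling and with the passage from $\bar p+\mu$ to $\hat\gamma_z$. The first and last steps each fail with probability at most $\delta/2$. Otherwise $\|X-\hat X\|_\theta\lesssim1$, which gives (8). ∎

### F. Proof of Theorem 3

Put $\sigma=\sqrt h$. From (7),
$$\epsilon\le\sigma,\qquad\delta\le h,\qquad\sigma\delta\sqrt L\le h\epsilon,\qquad\sigma\sqrt L=hr. \tag{17}$$

**Upper bound.** Let $a=\sqrt h$ and $\ell=c\,a\epsilon$, with a small constant $c\le1$. Let $\mathcal B$ be the ball of radius $c'r$ about the origin, with a large constant $c'$.

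Apply Lemma 2 with $\ell$ as the unit of length and with the means $\mathcal Z=a\ell\mathbb Z^n\cap\mathcal B$. Its assumption holds because $\varsigma=\sigma/\ell\ge1/\epsilon\ge\sqrt L/a$. Let $\hat{\mathbb X}$ consist of the chosen points in $\mathcal B$, with $\hat y(\hat x)=\hat x$. Both $1/a$ and $\varsigma|\mathcal Z|$ are at most $\epsilon^{-O(1)}$, so
$$|\hat{\mathbb X}|\ \lesssim\ (r/\ell)^na^{-1}\log^2(1/\epsilon),$$
which is the claimed size.

Given $(\hat x,u)$, round $f(\hat x,u)$ to $z\in a\ell\mathbb Z^n$, and use $\hat\gamma_z$ as the abstract transition law. We have
$$|z|\le(1-\alpha h/2)c'r+O(h),$$
and $\hat\gamma_z$ is supported within distance $O(hr)$ of $z$. For large $c'$, both $z$ and this support lie in $\mathcal B$. Some abstract state is within $\sqrt n\,\ell\le\epsilon$ of $x_0$, and we take it as $\hat x_0$.

Let $|x-\hat x|\le\epsilon$. Write $f(x,u)-f(\hat x,u)=t\theta$, with $|\theta|=1$ and $0\le t\le(1-\alpha h/2)\epsilon$. Use the coupling $(X,\hat X)$ for $z$ and the net point nearest to $\theta$, which is a Borel choice. The concrete successor $x^+=f(x,u)+X-z$ has the correct law.

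With probability at least $1-\delta$, we have $x^+-\hat X=t\theta+\beta$ with $|\beta|\lesssim\ell$ and $|\theta^T\beta|\lesssim a\ell$. The constants here do not depend on $c$. For small $c$,
$$|x^+-\hat X|^2=t^2+2t\,\theta^T\beta+|\beta|^2\le(1-\alpha h/2)\epsilon^2+O(c\,h\epsilon^2)\le\epsilon^2 .$$
This proves A3.

**Lower bound: the covered region.** Consider any abstraction with the identity interface. Fix $\hat u$ and write $f(x)=f(x,\hat u)$. For small $h$, this is a bijection of $\mathbb R^n$ that changes distances by factors between $1-O(h)$ and $1$. Let $\Omega$ be the union of the fibres. By A3,
$$\mathbb P(f(x)+\sigma w\in\Omega)\ge1-\delta\qquad(x\in\Omega). \tag{18}$$

Choose $r_0=c_0r$, with a constant $c_0$ so small that $|f(x)-x|\le\sigma\sqrt L/2$ for $|x|\le3r_0$. A ball of radius $\sigma$ whose centre is within $\sigma\sqrt L$ of $f(x)$ has transition probability $\gtrsim e^{-(\sqrt L+1)^2/2}$. This exceeds $\delta$ for small $\delta$. If $x\in\Omega$, such a ball must therefore meet $\Omega$.

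Walk from $x_0$ along a line segment in steps of length at most $\sigma$. Since $2\sigma+\sigma\sqrt L/2\le\sigma\sqrt L$, induction shows that every point of norm at most $2r_0$ is within $\sigma$ of a point of $\Omega$.

Let $\mathcal B_0$ be the ball of radius $r_0$ about the origin. Each $y\in\mathcal B_0$ has $|f^{-1}(y)|\le2r_0$, so $y$ is within $\sigma$ of $f(x)$ for some $x\in\Omega$. By (18), the part of the $\sigma$-ball about $y$ that lies outside $\Omega$ has volume $O(\delta\sigma^n)$. Covering $\mathcal B_0$ by such balls gives
$$\operatorname{vol}(\mathcal B_0\setminus\Omega)\lesssim\delta r^n. \tag{19}$$

**Lower bound: a potential.** For $x\in\Omega$, let $\Psi(x)$ be the supremum of $|x'-x|$ over all $x'$ that share a fibre with $x$. Put $\Psi=0$ outside $\Omega$. This function is Borel, with $0\le\Psi\le2\epsilon$. Define its drift
$$D(x)=\mathbb E\,\Psi(f(x)+\sigma w)-\Psi(x).$$

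For $x\in\Omega$, choose $x'$ in a common fibre with $|x'-x|\ge\Psi(x)-h\epsilon$. Choose a unit vector $\theta$ with $\theta^T(f(x')-f(x))=|f(x')-f(x)|$. Lemma 1 gives successors
$$X=f(x)+\sigma w,\qquad X'=f(x')+\sigma w'.$$
They both lie in the fibre of the abstract successor on an event $\mathcal G$ of probability at least $1-2\delta$. The variable
$$Y=\big(\Psi(X)-\theta^T(X'-X)\big)\mathbf 1_{\mathcal G}$$
is nonnegative.

The integral of the modulus of a standard normal variable over an event of probability at most $2\delta$ is $O(\delta\sqrt L)$. Since $\mathbb E(w'-w)=0$, we obtain from (17)
$$\mathbb E\big[\theta^T(X'-X)\mathbf 1_{\mathcal G}\big]\ge(1-2\delta)|f(x')-f(x)|-O(\sigma\delta\sqrt L)\ge\Psi(x)-O(h\epsilon).$$
Therefore
$$0\le\mathbb EY\le D(x)+O(h\epsilon). \tag{20}$$
Outside $\Omega$ we have $D\ge0$. Hence $D\ge-O(h\epsilon)$ everywhere.

Let $\pi$ be a fixed smooth probability density supported in the unit ball, rescaled to $\mathcal B_0$. The map $f^{-1}$ moves points of norm $O(r_0)$ by $O(hr_0)$, and its Jacobian is $1+O(h)$ almost everywhere. Thus $f$ changes $\pi$ by $O(h)$ in total variation. Adding the noise changes it by a further $O(\sigma/r_0)=O(h)$. It follows that
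$$\int D\,\pi\,dx\lesssim h\epsilon .$$

Apply Markov's inequality to the nonnegative function $D+O(h\epsilon)$, and use (19). We obtain a set $\Omega'\subseteq\Omega$ with $\pi$-measure at least $1/2$, hence with volume $\gtrsim r^n$, on which $D\lesssim h\epsilon$.

**Lower bound: caps.** Fix $x\in\Omega'$. By (20), there is $b\asymp h\epsilon$ such that, with probability at least $1/2$, the event $\mathcal G$ holds, $Y\le b$ and $|w'|\lesssim1$.

Take two such outcomes $(X_1,X_1')$ and $(X_2,X_2')$ with the same abstract successor. All four points lie in one fibre. Consequently,
$$\theta^T(X_1'-X_2)\le\Psi(X_2)\le\theta^T(X_2'-X_2)+b,$$
so $\theta^TX_2'\ge\theta^TX_1'-b$. It follows that
$$\theta^T(X_2'-X_1)\ge\Psi(X_1)-2b,\qquad|X_2'-X_1|\le\Psi(X_1)\le2\epsilon .$$

With the first outcome fixed, $X_2'$ is thus confined to a cap of height at most $2b$ in a ball of radius at most $2\epsilon$. This cap has volume
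$$O\big(b\,(b\epsilon)^{(n-1)/2}\big)=O\big(\epsilon^nh^{(n+1)/2}\big).$$
The density of $X'$ is at most $\sigma^{-n}$. Hence $\gtrsim\sigma^n\epsilon^{-n}h^{-(n+1)/2}$ different abstract successors occur. Since $\epsilon\le\sigma$, their fibres all lie within distance $O(\sigma)$ of $f(x)$.

Finally, $\Omega'$ contains $\gtrsim(r/\sigma)^n$ points separated by a large constant multiple of $\sigma$. The sets of abstract states counted for these points are disjoint. Multiplying the two counts gives $|\hat{\mathbb X}|\gtrsim(r/\epsilon)^nh^{-(n+1)/2}$. ∎
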